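# Sequential diversity maximization: The price of uncalibrated relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential diversity scores a ranking by the expected sum of pairwise distances among the items that a user accepts before quitting. Each item has a continuation probability, which grows with its relevance. Known guarantees for unequal probabilities require their numerical values. A recommender system, however, often has only ratings, and must guess how they translate into probabilities.

We determine, up to absolute constants, what can be guaranteed from ratings alone. Suppose that the distances form a metric and that there are $r$ rating levels. Suppose also that the continuation odds are an unknown monotone function of the rating, with unknown scale, and vary by at most a known factor $\kappa$. The best approximation ratio of a deterministic algorithm is then $\Theta(\kappa^{1-1/(2^r-1)})$. For $r,\kappa\ge2$, the best ratio of a randomized algorithm is $\Theta(\log\kappa\cdot\min\{r,\log\kappa\})$. The lower bounds hold regardless of running time, and polynomial-time algorithms match them.

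The known reduction from sequential diversity to ordered Hamiltonian paths, which uses the numerical probabilities, has a loss bound of $2\kappa$. We show that its loss is at most $27/2$, and that no constant below $2\sqrt e$ is valid for all approximate solutions.

## KEYWORDS

Diversification, ranking algorithms, distortion, lower bounds

## 1 INTRODUCTION

A diversified ranking has to keep its user engaged. An unusual item adds much to the diversity of a session, but if it is not relevant enough, it may end the session. The problem of maximizing *sequential sum diversity*, MaxSSD, captures this tension. It is studied in *Sequential diversity maximization: An algorithmic approach* [1] and in its public version by Wang, Tu, and Gionis [2].

Those works give guarantees of two kinds. When all continuation probabilities are equal, a constant ratio is achievable by greedy algorithms that never read the probability. When the probabilities vary in an interval $[a,b]$, the algorithms need their values, and the central reduction is shown to lose at most $2\kappa$, where

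$$\kappa=\frac{b(1-a)}{a(1-b)}$$

bounds the ratio between the continuation odds of any two items.

The numerical values are hard to obtain. The experiments in [1] produce them by interpolating ratings into three different intervals, and solve a separate instance for each. A deployed system must commit to a ranking without knowing which conversion is right. We therefore ask how far the probability-free guarantees of the uniform case can be extended, when only the order of the probabilities and the bound $\kappa$ are known.

The constant ratio is lost as soon as there are two rating levels. Every deterministic algorithm then loses $\Omega(\kappa^{2/3})$. The loss becomes $\Omega(\kappa^{30/31})$ with five levels and $\Omega(\kappa)$ with unrestricted scores. These bounds apply, in particular, to a system that fixes a conversion from ratings to probabilities and solves the resulting instance exactly. Randomization reduces the loss to polylogarithmic in $\kappa$, but cannot remove it.

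Our contributions, all for metric distances, are as follows.

- With $r$ rating levels, and odds known only to be monotone and within a factor $\kappa$ of each other, the optimal deterministic ratio is $\Theta(\kappa^{1-1/(2^r-1)})$ (Section 4).
- In the same model, for $r,\kappa\ge2$, the optimal randomized ratio is $\Theta(\log\kappa\cdot\min\{r,\log\kappa\})$ (Section 5).
- When the probabilities are given, the factor $2\kappa$ in the reduction of [1, 2] can be replaced by an absolute constant. The best such constant lies between $2\sqrt e$ and $27/2$ (Section 6).

The hidden constants are independent of $r$, $\kappa$, and the number of items. They are not optimized, so the bounds describe growth rates and are not informative for small $\kappa$. All proofs appear in the Appendix.

## 2 RELATED WORK

We review work on diversification first, and then work on optimization with ordinal information.

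**Diversity maximization.** Hassin, Rubinstein, and Tamir [3] use matchings to approximate the most diverse set of a given size within a factor 2. Birnbaum and Goldman [4] obtain the same factor by adding one item at a time. Hassin and Rubinstein [5] study solutions that are good for every size at once.

The closest works are [1, 2]; the latter builds on the user model of Coppolillo, Manco, and Gionis [6]. The extended version of [2] gives a probability-free 2-approximation for uniform probabilities, which is our case $r=1$. Its algorithms for non-uniform probabilities take those probabilities as input. We borrow the use of greedy matchings from [1–3]. We know of no earlier bounds for MaxSSD when only the order of the probabilities is available.

**Ordinal information.** Procaccia and Rosenschein [7] introduced *distortion* to measure the loss from seeing preferences instead of utilities. Anshelevich and Sekar [8] obtain constant distortion for metric matching, densest subgraph, and maximum TSP when the *distances* are known only ordinally. In our setting the distances are known, and the missing numbers determine how much of the solution is seen.

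Our randomized algorithms follow the classify-and-randomly-select paradigm [9], and the matching lower bound uses Yao's averaging argument [10]. The deterministic lower bound selects a scale by a discrete form of the classical rising-sun lemma.

## 3 PRELIMINARIES

### 3.1 Notation and problem setting

Let $U$ be a set of $n\ge2$ items with a metric $d$ and continuation probabilities $p_i\in(0,1)$. For $Y\subseteq U$, write

$$\mathcal D(Y)=\sum_{\{i,j\}\subseteq Y}d(i,j),\qquad p(Y)=\prod_{i\in Y}p_i .$$

Let $A_k$ be the set of the first $k$ items of a ranking $A$. On reaching item $i$, the user independently accepts it with probability $p_i$, and otherwise quits. The accepted prefix $X$ thus satisfies $\Pr(|X|\ge k)=p(A_k)$. The objective of MaxSSD is

$$\mathcal S(A)=\mathbb E[\mathcal D(X)]=\sum_{k=2}^n p(A_k)\bigl(\mathcal D(A_k)-\mathcal D(A_{k-1})\bigr), \tag{3.1}$$

and OPT denotes its maximum. We often use that $\mathcal S(A)\ge p(Y)\mathcal D(Y)$ for every prefix $Y$ of $A$.

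Our lower bounds use *star metrics*. Each item has a radius $\rho(i)>0$, and $d(i,j)=\rho(i)+\rho(j)$ for $i\ne j$. Then $\mathcal D(Y)=(|Y|-1)\rho(Y)$, where $\rho(Y)$ is the total radius of $Y$.

### 3.2 Problem definition

A *rated instance* consists of $(U,d)$ and a partition of $U$ into nonempty levels $U_1,\dots,U_r$, from most to least relevant. Distinct real-valued scores correspond to $r=n$.

**Definition 1 (Calibration).** *For $\kappa\ge1$, a $\kappa$-calibration is a vector of odds $o_1\ge\dots\ge o_r>0$ with $o_1\le\kappa o_r$. It gives every item of $U_\ell$ the probability $o_\ell/(1+o_\ell)$.*

The definition leaves the overall patience of the user unknown. For instance, the intervals $[0.1,0.3]$ and $[0.7,0.9]$ used in [1] both have $\kappa=27/7$.

**Definition 2 (Distortion).** *A possibly random ranking $A$ of a rated instance has distortion at most $C$ if $\mathrm{OPT}\le C\cdot\mathbb E[\mathcal S(A)]$ under every $\kappa$-calibration. Both sides are evaluated with that calibration.*

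**Problem 1.** *Given a rated instance and $\kappa$, find a ranking, or a distribution over rankings, of small distortion.*

### 3.3 Bounds on the optimum

The *relevance order* lists $U_1,\dots,U_r$ in turn, with ties broken in a fixed way. Let $z$ be its first item and $Z_k$ the set of its first $k$ items, with $Z_k=U$ for $k>n$. Under a given calibration, its expected number of accepted items is $N=\sum_{k=1}^np(Z_k)$.

**Lemma 1.** *Every sequence of distinct items has at most $N$ accepted items in expectation, and $N\le\min\{o_1,n\}$. If $0<t\le N/2$ and $k=\max\{1,\lfloor t\rfloor\}$, then $k\,p(Z_k)\ge t/4$.*

Let $V_\ell=U_1\cup\dots\cup U_\ell$. The *greedy matching* $M_\ell$ repeatedly matches a farthest pair of unmatched items of $V_\ell$, until at most one item remains. For an integer $m\ge0$, let $R_\ell(m)$ be the weight of its first $m$ edges, or of all its edges if there are fewer. Extend $R_\ell$ to $[0,\infty)$ by linear interpolation. It is concave, nondecreasing, and linear on $[0,1]$, and

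$$R_\ell(cy)\le c\,R_\ell(y)\qquad\text{for } c\ge1. \tag{3.2}$$

Let $f_\ell$ be an item of $V_\ell$ farthest from $z$. The triangle inequality gives $d(z,f_\ell)\ge R_\ell(1)/2$. The objects $M_\ell$, $R_\ell$, and $f_\ell$ do not depend on the calibration.

The next lemma is standard [3, 8].

**Lemma 2.** *If $Y$ contains a matching of weight $w$, then $\mathcal D(Y)\ge|Y|w/2$.*

In the other direction, the optimum is bounded by the session length times a sum of matching weights.

**Lemma 3.** *For every partition of $\{1,\dots,r\}$ into intervals $J$,*

$$\mathrm{OPT}\le 8N\sum_J R_{\max J}\bigl(\min\{o_{\min J},N\}\bigr).$$

*In particular, $\mathrm{OPT}\le8NR_r(N)$.*

## 4 DETERMINISTIC RANKINGS

We begin with an informal example.

**Example 1.** Take a star metric with two large levels, of radii $1$ and $\kappa^{2/3}$. Suppose that a ranking draws a steady fraction $x\ge1/\kappa$ of its items from the second level. If the levels have equal, large odds, it obtains roughly a fraction $x+\kappa^{-2/3}$ of the optimum. If the odds differ by a factor $\kappa$, its sessions are too short by a factor $\kappa x$, and it obtains roughly $(1+\kappa^{2/3}x)/(\kappa x)^2$. For every $x$, one of the two fractions is $O(\kappa^{-2/3})$.

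For $r$ levels, put

$$g=\kappa^{1/(2^r-1)},\qquad F=\kappa/g,\qquad x_\ell=g^{\,2^{r+1-\ell}-2^r}. \tag{4.1}$$

These rates satisfy

$$x_1=1,\qquad x_r=1/F,\qquad \kappa^2x_\ell^2=F\,x_{\ell-1}\quad(2\le\ell\le r). \tag{4.2}$$

The square appears because diversity grows quadratically with the length of a session. Both the algorithm and the lower bound are built on this recurrence.

### 4.1 The merging algorithm

The algorithm interleaves the relevance order with the matchings $M_\ell$, each at its own rate. For rates $x\in[0,1]^r$, let the *leader* $\lambda(t)$ be the smallest level maximizing $R_\ell(tx_\ell)$. In both of our algorithms, appending an item that is already placed has no effect.

> **Algorithm 1: Merge**
>
> **Input:** A rated instance and rates $x\in[0,1]^r$, not all zero.
>
> For $k=1,\dots,n$:
> 1. Append the $k$-th item of the relevance order.
> 2. Append $f_{\lambda(k)}$.
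> 3. For each $\ell$, append the endpoints of the first $\lfloor kx_\ell\rfloor$ edges of $M_\ell$.

Step 2 handles a matching whose share is still less than one edge. Only the leader receives this treatment, because each item of small probability sharply reduces the value of everything after it.

**Lemma 4.** *Fix a calibration and let $T=(\sum_\ell x_\ell/o_\ell)^{-1}$. For $0<t\le\min\{T,N/2\}$, the output of Merge satisfies*

$$\mathcal S(A)\ge\frac{t}{64e^3}\max_\ell R_\ell(tx_\ell).$$

**Theorem 1.** *For all $r\ge1$ and $\kappa\ge1$, a ranking of distortion $O(\kappa^{1-1/(2^r-1)})$ can be computed in deterministic polynomial time for every rated instance with at most $r$ levels.*

### 4.2 A matching lower bound

A general ranking need not use steady rates. It may place a level in bursts, and favour different levels at different depths. The proof finds a level that appears often enough in *every* window starting at a suitable depth. It then chooses the calibration so that this level ends the session near that depth.

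**Theorem 2.** *For all $r\ge1$ and $\kappa\ge1$, there is a rated instance with $r$ levels and a star metric on which every deterministic ranking has distortion $\Omega(\kappa^{1-1/(2^r-1)})$.*

Once $2^r-1\ge\log_2\kappa$, the optimal distortion is therefore $\Theta(\kappa)$.

## 5 RANDOMIZED RANKINGS

Throughout this section, $L=1+\lceil\log_2\kappa\rceil$ and $Q=2^L\ge2\kappa$.

### 5.1 The random-scale algorithm

Running Merge with one random level and a random rate gives distortion $O(rL)$. When there are many levels, it is better to guess a target weight and take the most relevant level that reaches it. Let $R_*=\max_\ell R_\ell$, and let $\sigma(m,j)$ be the smallest $\ell$ with $R_\ell(m)\ge2^{-j}R_*(m)$.

> **Algorithm 2: Random scale**
>
> **Input:** A rated instance and $\kappa$.
>
> 1. Choose $i\in\{*,0,\dots,L-1\}$ and $j\in\{0,\dots,L\}$ uniformly and independently.
> 2. If $i=*$, append $z$ and then $f_{\sigma(1,j)}$.
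> 3. Otherwise, for $m=2^i,2^iQ,2^iQ^2,\dots$ up to $n$, append the endpoints of the first $m$ edges of $M_{\sigma(m,j)}$, and then $Z_{Qm}$ in relevance order.
> 4. Append the remaining items in relevance order.

The stages in Step 3 are far apart, so a user who suits one stage survives the earlier ones with constant probability.

**Theorem 3.** *For all $r\ge1$ and $\kappa\ge1$, a random ranking of distortion $O(L\min\{r,L\})$ can be sampled in polynomial time for every rated instance with at most $r$ levels.*

### 5.2 A matching lower bound

The hard instance hides three quantities: the session length, the number of unusual items that the user tolerates, and the level from which those items should come. There are $\Theta(L^2\min\{r,L\})$ combinations. The fractions of the optimum that any one ranking obtains in them add up to only $O(L)$.

**Theorem 4.** *For all $r\ge2$ and $\kappa\ge1$, there is a rated instance with at most $r$ levels and a star metric on which every distribution over rankings has distortion $\Omega(L\min\{r,L\})$.*

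## 6 THE REDUCTION TO ORDERED HAMILTONIAN PATH

We now return to known probabilities. Let $\operatorname{len}(A_k)$ be the length of the path through the first $k$ items of $A$, in order. The problem MaxOHP of [1, 2] maximizes

$$\mathcal H(A)=\sum_{k=2}^n p(A_k)\operatorname{len}(A_k).$$

Theorem 2 of [1] states that an $\alpha$-approximation for MaxOHP is a $2\kappa\alpha$-approximation for MaxSSD. Unlike in Sections 4 and 5, the dependence on $\kappa$ can be removed here.

**Theorem 5.** *For every metric and all probabilities in $(0,1)$, an $\alpha$-approximation for MaxOHP is a $\frac{27}{2}\alpha$-approximation for MaxSSD. As a statement about all $\alpha\ge1$, this becomes false if $27/2$ is replaced by any constant below $2\sqrt e$.*

## 7 CONCLUSION

We have determined, up to constant factors, the cost of maximizing sequential sum diversity from ratings when only the spread $\kappa$ of the odds is known. With at least two levels, the cost is polynomial in $\kappa$ for deterministic rankings and polylogarithmic for random ones.

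Two questions remain open. Theorem 2 uses the freedom to choose the overall scale of the odds, and the deterministic exponent may be smaller when the interval $[a,b]$ itself is known. We have also not closed the gap between $2\sqrt e$ and $27/2$ in Theorem 5.

## REFERENCES

[1] Anonymous. Sequential diversity maximization: An algorithmic approach. Manuscript.

[2] H. Wang, S. Tu, and A. Gionis. 2024. Sequential diversification with provable guarantees. arXiv:2412.10944.

[3] R. Hassin, S. Rubinstein, and A. Tamir. 1997. Approximation algorithms for maximum dispersion. *Operations Research Letters* 21, 133–137.

[4] B. Birnbaum and K. Goldman. 2009. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica* 55, 42–59.

[5] R. Hassin and S. Rubinstein. 2002. Robust matchings. *SIAM Journal on Discrete Mathematics* 15, 530–537.

[6] E. Coppolillo, G. Manco, and A. Gionis. 2024. Relevance meets diversity: A user-centric framework for knowledge exploration through recommendations. In *KDD*.

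[7] A. Procaccia and J. Rosenschein. 2006. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*.

[8] E. Anshelevich and S. Sekar. 2016. Blind, greedy, and random: Ordinal approximation algorithms for matching and clustering. arXiv:1512.05504.

[9] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. 1994. Competitive non-preemptive call control. In *SODA*.

[10] A. C. Yao. 1977. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*.

## A OMITTED PROOFS FROM SECTION 3

**Proof of Lemma 1.** The set $Z_k$ maximizes $p(\cdot)$ among sets of size $k$, which gives the first claim. Clearly $N\le n$, and $N\le\sum_{k\ge1}p_z^k=o_1$.

Whenever $k+j\le n$, we have $p(Z_{k+j})\le p(Z_k)p(Z_j)$. Hence $N\le k+p(Z_k)N$. If $t\ge1$, this gives $p(Z_k)\ge1/2$, and $k\ge t/2$. If $t<1$, then $o_1\ge t$ gives $p_z\ge t/2$. □

**Proof of Lemma 2.** Sum the inequality $d(i,u)+d(i,v)\ge d(u,v)$ over all $i\in Y$ and all matching edges $\{u,v\}$. Each pair of items occurs at most twice on the left. □

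**Proof of Lemma 3.** For nonnegative item weights $u$, let $\overline u$ be the maximum of $\mathbb E\sum_{i\in X}u_i$ over all sequences of distinct items. Conditioned on the acceptance of an item, the expected $v$-weight accepted after it is at most $\overline v$. Considering both possible orders of a pair, every ranking therefore satisfies

$$\mathbb E\sum_{i,j\in X,\ i\ne j}u_iv_j\le2\,\overline u\,\overline v. \tag{A.1}$$

Fix an interval $J$. Let $U_J$ be the union of its levels, and put $\ell=\max J$, $V=V_\ell$, and $m=\min\{o_{\min J},N\}$. Charge to $J$ all pairs with one item in $U_J$ and the other in $V$. Every pair is charged to some interval.

For $i\in V$, let $w_i$ be the weight of the edge of $M_\ell$ containing $i$, or $0$ if there is none. For distinct $i,j\in V$ we have $d(i,j)\le w_i+w_j$, since the pair was available when the first of them was matched. Also, $\sum_{i\in Y}w_i\le2R_\ell(|Y|)$ for $Y\subseteq V$.

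In any sequence, the $k$-th item from $U_J$ is accepted with probability at most $(o_{\min J}/(1+o_{\min J}))^k$. With Lemma 1, this gives $\overline{\mathbf 1_{U_J}}\le m$ and $\overline{\mathbf 1_V}\le N$. Jensen's inequality then gives $\overline{w\mathbf 1_{U_J}}\le2R_\ell(m)$ and $\overline{w\mathbf 1_V}\le2R_\ell(N)$. By (A.1) and (3.2), the expected charge to $J$ is at most

$$4mR_\ell(N)+4NR_\ell(m)\le8NR_\ell(m).\qquad\square$$

## B OMITTED PROOFS FROM SECTION 4

**Proof of Lemma 4.** We may assume that the maximum is positive. Put $k=\max\{1,\lfloor t\rfloor\}$ and $\tau=\min\{t,k\}\ge t/2$. All functions $y\mapsto R_\ell(yx_\ell)$ are linear on $[0,1]$, so $\lambda(\tau)=\lambda(k)$. Call this level $\lambda$.

If $t\ge1$, let $Y$ be the set placed by the end of round $k$. If $t<1$, let $Y=\{z,f_\lambda\}$. In both cases $Y$ is a prefix containing $Z_k$ and $f_\lambda$.

Call level $\ell$ *mature* if $\tau x_\ell\ge1$. We claim that an immature level $\ell$ that led in one of the first $k$ rounds equals $\lambda$. This is immediate if $k=1$. Otherwise $\tau=k$, and $R_\ell(yx_\ell)/y$ is constant on $(0,k]$. The corresponding ratio of every other level is nonincreasing. So once $\ell$ is the smallest maximizer, it remains so through round $k$.

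Consequently, $Y\setminus Z_k$ consists of at most $3\tau x_\ell$ items of $V_\ell$ for each mature $\ell$, and possibly $f_\lambda$ if $\lambda$ is immature. An item of $V_\ell$ has probability at least $e^{-1/o_\ell}$. The items due to mature levels thus have probability product at least $e^{-3\tau/T}\ge e^{-3}$.

If $\lambda$ is mature, Lemma 2 and (3.2) give

$$\mathcal D(Y)\ge\tfrac k2R_\lambda(\lfloor\tau x_\lambda\rfloor)\ge\tfrac k4R_\lambda(\tau x_\lambda).$$

If $\lambda$ is immature, then $o_\lambda\ge Tx_\lambda\ge\tau x_\lambda$, so $f_\lambda$ has probability at least $\tau x_\lambda/2$. Lemma 2, applied to $\{z,f_\lambda\}$, gives $\mathcal D(Y)\ge\frac k4R_\lambda(1)$. In both cases,

$$\mathcal S(A)\ge p(Y)\mathcal D(Y)\ge\frac{k\,p(Z_k)}{8e^3}R_\lambda(\tau x_\lambda).$$

Finally, $k\,p(Z_k)\ge t/4$ by Lemma 1, and $R_\lambda(\tau x_\lambda)\ge\frac12\max_\ell R_\ell(tx_\ell)$ by (3.2). □

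**Proof of Theorem 1.** The bound is nondecreasing in $r$, so assume that there are exactly $r$ levels.

If $g<2$, run Merge with rates $(0,\dots,0,1/\kappa)$. Then $T=\kappa o_r\ge N$. With $t=N/2$, Lemma 3 gives $\mathrm{OPT}\le32\kappa\,tR_r(t/\kappa)$. By Lemma 4 the distortion is $O(\kappa)$, and $\kappa<2F$.

If $g\ge2$, use the rates (4.1), which decrease by a factor of at least 2 per level. Put $t=\min\{T,N/2\}$ and $\gamma=\max_\ell R_\ell(tx_\ell)$. By Lemma 4, it suffices to prove $\mathrm{OPT}=O(Ft\gamma)$.

When $t=N/2$, we have $\mathrm{OPT}\le8NR_r(N)\le32t\gamma/x_r=32Ft\gamma$.

When $t=T$, apply Lemma 3 with singleton intervals. Since $N\le o_1$ and $o_\ell\ge tx_\ell$,

$$\mathrm{OPT}\le8o_1\gamma\sum_\ell\frac{o_\ell}{tx_\ell}=8t\gamma\,\Lambda(o),\qquad
\Lambda(o)=o_1\Bigl(\sum_\ell\frac{o_\ell}{x_\ell}\Bigr)\Bigl(\sum_\ell\frac{x_\ell}{o_\ell}\Bigr)^2 .$$

The function $\Lambda$ is invariant under scaling, so take $o_r=1$. In the variables $u_\ell=\ln o_\ell$, it is a positive combination of exponentials of linear functions, and hence convex. Its maximum over the simplex $\ln\kappa\ge u_1\ge\dots\ge u_r=0$ is attained at a vertex. At a vertex there is an $\ell$ such that $o_j=\kappa$ for $j<\ell$ and $o_j=1$ for $j\ge\ell$.

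For $\ell=1$, geometric summation gives $\Lambda\le(2/x_r)\cdot2^2=8F$. For $\ell\ge2$, we use $x_\ell\ge x_r\ge1/\kappa$ and (4.2) to obtain

$$\Lambda\le\kappa\Bigl(\frac{2\kappa}{x_{\ell-1}}+\frac2{x_r}\Bigr)\Bigl(\frac2\kappa+2x_\ell\Bigr)^2
\le\frac{64\kappa^2x_\ell^2}{x_{\ell-1}}=64F .$$

To avoid irrational numbers, round $\kappa$ up, and then each rate down, to a power of two. This changes $F$, $1/x_r$, and $\Lambda$ by constant factors only. □

**Proof of Theorem 2.**

*The instance.* Let $x_\ell$ be as in (4.1). Put $\epsilon_1=1$ and $\epsilon_\ell=2^{\ell-r}$ for $2\le\ell\le r$. Then $\sum_\ell\epsilon_\ell<3$, $\epsilon_r=1$, and $\epsilon_{\ell-1}\ge\epsilon_\ell/2$. Choose an integer $B$ with $2^B\ge24\cdot4^r\kappa$. Level $\ell$ has $2^{5B}$ items of radius $\rho_\ell=\epsilon_\ell^4/x_\ell$.

Fix a ranking $A$. Let $m_\ell(k)$ count the items of $A_k$ in levels $\ell,\dots,r$, and define

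$$y_\ell=\epsilon_\ell^3/x_\ell,\qquad\psi(k)=\max_\ell y_\ell m_\ell(k).$$

Since $y_1=1$ and $y_\ell\le\kappa$, we have $k\le\psi(k)\le\kappa k$. Also, $\rho(A_k)\le\sum_\ell\epsilon_\ell y_\ell m_\ell(k)\le3\psi(k)$. Therefore

$$\mathcal D(A_k)\le3\psi(k)^2. \tag{B.1}$$

*Choosing a level and a depth.* Let $I=\lfloor\log_2\psi(n)\rfloor$, so that $5B\le I\le6B$. For $B\le i\le I$, let $k_i$ be the first position with $\psi(k_i)\ge2^i$. Colour $i$ with a level that attains the maximum in $\psi(k_i)$.

Since $\sum_\ell\epsilon_\ell<3$, some colour $\ell$ occurs more than $\epsilon_\ell B$ times in $[B,4B]$. Put $\delta=\epsilon_\ell/6$. For $B\le i\le I+1$, let

$$\phi(i)=\#\{i'\in[B,i): i'\text{ has colour }\ell\}-\delta(i-B).$$

We have $\phi(B)=0$, while $\phi(i)>\epsilon_\ell B-\delta(5B+1)\ge0$ for $i>4B$. Hence $\phi$ has a minimizer $i_0\in[B,4B]$.

For $1\le j\le I+1-i_0$, minimality implies that $[i_0,i_0+j)$ contains $c\ge\delta j$ indices of colour $\ell$. The last of them is at least $i_0+c-1$. Since $c$ is a positive integer, $2^{c-1}\ge c$. As $m_\ell$ is nondecreasing,

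$$y_\ell\,m_\ell(k_{i_0+j-1})\ge2^{i_0}\delta j. \tag{B.2}$$

*The calibration.* Set

$$q=\frac{2y_\ell}{\delta2^{i_0}}=\frac{12\epsilon_\ell^2}{x_\ell2^{i_0}}\le\frac12,\qquad h=\frac{1-q}{q}\ge1 .$$

Give levels $\ell,\dots,r$ odds $h$, and all earlier levels odds $\kappa h$. Each item counted by $m_\ell$ ends the session with probability $q$. By (B.2),

$$\Pr\bigl(\psi(|X|)\ge2^{i_0+j-1}\bigr)\le e^{-2j}\qquad\text{for all }j\ge1,$$

where the event is empty if $j>I+1-i_0$. With (B.1), this yields

$$\mathcal S(A)\le3\cdot4^{i_0}\sum_{j\ge0}(4/e^2)^j\le9\cdot4^{i_0}. \tag{B.3}$$

*The optimum.* Suppose that a level has odds $o\ge1$ and radius $\rho$. A ranking that starts with $\lceil o\rceil+1$ of its items has value at least

$$(1+1/o)^{-o-2}\,o^2\rho\ge o^2\rho/(4e).$$

Every level has enough items for this, because $\kappa h\le\kappa4^r2^{4B}/12\le2^{5B}-2$. Moreover,

$$h\ge\frac1{2q}=\frac{2^{i_0}x_\ell}{24\epsilon_\ell^2}.$$

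If $\ell=1$, use level $r$, for which $o^2\rho=h^2F\ge F4^{i_0}/576$. If $\ell\ge2$, use level $\ell-1$, for which (4.2) gives

$$o^2\rho=\kappa^2h^2\rho_{\ell-1}\ge\frac{4^{i_0}}{576}\cdot\frac{\kappa^2x_\ell^2}{x_{\ell-1}}\Bigl(\frac{\epsilon_{\ell-1}}{\epsilon_\ell}\Bigr)^4\ge\frac{F4^{i_0}}{16\cdot576}.$$

In both cases, (B.3) gives $\mathrm{OPT}/\mathcal S(A)=\Omega(F)$. □

## C OMITTED PROOFS FROM SECTION 5

**Proof of Theorem 3.** We give two families, of $rL$ and $(L+1)^2$ rankings. Under every calibration, the values in each family sum to $\Omega(\mathrm{OPT})$. Sampling uniformly from the smaller family proves the theorem. Fix a calibration, and put $t=N/2$ and $k=\max\{1,\lfloor t\rfloor\}$.

*First family.* For each level $\ell$ and each $x\in\{1,\frac12,\dots,2^{1-L}\}$, run Merge with rate $x$ at level $\ell$ and rate $0$ elsewhere. For a given $\ell$, consider the largest power of two $x\le\min\{1,o_\ell/t\}$. It is in the list because $o_\ell/t\ge1/\kappa$. It satisfies $T\ge t$ and $tx\ge\min\{o_\ell,N\}/4$. By Lemma 4, the resulting ranking has value $\Omega(NR_\ell(\min\{o_\ell,N\}))$. By Lemma 3, these values sum to $\Omega(\mathrm{OPT})$.

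*Second family.* Let $A^{i,j}$ be the outputs of Algorithm 2. Let $m_\ell$ be the largest number of the form $2^s$, $s\in\mathbb Z$, that is at most $\min\{o_\ell,t\}$. Then $m_1\ge\dots\ge m_r$ and $m_1/m_r\le2^{L-1}$. Let $\mathcal M$ be the set of these values, and for $m\in\mathcal M$ put

$$W(m)=\max\{R_\ell(m):o_\ell\ge m\}.$$

Apply Lemma 3 to the intervals on which $m_\ell$ is constant. Since $\min\{o_\ell,N\}\le4m_\ell$, we get $\mathrm{OPT}\le32N\sum_{m\in\mathcal M}W(m)$.

Call $m$ *heavy* if $W(m)\ge2^{-L}R_*(m)$. The value $m_r$ is heavy, because $W(m_r)=R_*(m_r)$. By (3.2), the values that are not heavy contribute at most

$$2^{-L}\sum_{m\in\mathcal M}\frac m{m_r}R_*(m_r)\le W(m_r)$$

to the sum. Hence

$$\mathrm{OPT}\le64N\sum_{m\text{ heavy}}W(m). \tag{C.1}$$

For heavy $m$, let $j\in\{0,\dots,L\}$ be least with $2^{-j}R_*(m)\le W(m)$. Then $2^{-j}R_*(m)\ge W(m)/2$. The level $\sigma=\sigma(m,j)$ comes no later than a level attaining $W(m)$. Thus

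$$o_\sigma\ge m,\qquad R_\sigma(m)\ge W(m)/2 .$$

Suppose first that $m\ge1$, and let $i=(\log_2m)\bmod L$. We have $m\le k$. For a level with $m_\ell=m$, we also have $k\le t\le\kappa\min\{o_\ell,t\}\le Qm$. Let $Y$ be the prefix of $A^{i,j}$ obtained when stage $m$ has processed its matching edges and $Z_k$.

The relevance-order items of earlier stages lie in $Z_m\subseteq Z_k$. The earlier matchings contribute at most $4m/Q\le2m/\kappa$ items, each of odds at least $m/\kappa$. The current matching contributes at most $2m$ items, each of odds at least $m$. So $p(Y)\ge e^{-4}p(Z_k)$, and Lemmas 1 and 2 give

$$\mathcal S(A^{i,j})\ge tW(m)/(16e^4).$$

Distinct heavy values $m\ge1$ have distinct $i$, since $m_1/m_r\le2^{L-1}$.

Suppose now that $m<1$. By linearity, $\sigma=\sigma(1,j)$. The prefix $Z_k\cup\{f_\sigma\}$ of $A^{*,j}$ has probability at least $p(Z_k)m/2$ and diversity at least $kR_\sigma(1)/4$. Hence

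$$\mathcal S(A^{*,j})\ge tW(m)/64 .$$

Several heavy values below 1 may share the same $j$. Each has $W(m)\le2^{1-j}mR_*(1)$, and they are distinct powers of two. If $m'$ is the largest of them, their $W$-values therefore sum to at most $2^{2-j}m'R_*(1)\le4W(m')$.

Together with (C.1), these bounds give $\sum_{i,j}\mathcal S(A^{i,j})=\Omega(\mathrm{OPT})$. □

**Proof of Theorem 4.** For $\kappa<16$ the claim follows because distortion is at least 1. Otherwise, put $B=\lfloor\frac14\log_2\kappa\rfloor$ and $s=\min\{r,B+1\}$. Take $s$ levels of $2^{4B}$ items each, with radii $\rho_1=4^{-B}$ and $\rho_j=2^j$ for $j\ge2$.

*The calibrations.* For integers $2\le\ell\le s$ and $2B\le\mu<3B\le\nu<4B$, give the levels the quitting probabilities

$$q_1=2^{-\nu},\qquad q_j=4^{\max\{j-\ell,0\}}\,2^{-\mu}\quad(j\ge2).$$

These are nondecreasing in $j$ and lie in $[2^{-4B},1/4]$. All odds thus lie in $[1,\kappa]$, and we obtain $(s-1)B^2$ valid calibrations. A ranking that starts with $2^\nu$ items of level 1 and $2^\mu$ items of level $\ell$ shows that

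$$\mathrm{OPT}\ge2^{\nu+\mu+\ell}/16. \tag{C.2}$$

Moreover,

$$q_j\ge\rho_j\,2^{|j-\ell|}\,2^{-\mu-\ell}\qquad\text{for all }j. \tag{C.3}$$

This is an equality for $j\ge2$. For $j=1$, the right side is $2^{-2B-\mu-1}\le2^{-\nu}$.

*The total performance of one ranking.* Fix $A$. Let $G_k=\rho(A_k)$, and let $\bar\jmath_k$ be the mean level of the items in $A_k$, weighted by radius. The quitting probabilities in $A_k$ sum to at least $k2^{-\nu}$. By (C.3) and the convexity of $j\mapsto2^{|j-\ell|}$, they also sum to at least $G_k2^{|\bar\jmath_k-\ell|}2^{-\mu-\ell}$. Hence

$$p(A_k)\le\exp\Bigl(-\tfrac12k2^{-\nu}-\tfrac12G_k2^{|\bar\jmath_k-\ell|}2^{-\mu-\ell}\Bigr).$$

For $w>0$ we have

$$\sum_{i\in\mathbb Z}2^{-i}e^{-w2^{-i}}\le2\int_0^\infty e^{-wu}\,du=\frac2w .$$

Use (C.2), and apply this estimate to the sums over $\nu$ and $\mu$:

$$\sum_{\ell,\mu,\nu}\frac{p(A_k)}{\mathrm{OPT}}\le16\cdot\frac4k\cdot\frac4{G_k}\sum_\ell2^{-|\bar\jmath_k-\ell|}\le\frac{1024}{kG_k}.$$

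In a star metric, $\mathcal D(A_k)-\mathcal D(A_{k-1})=(k-1)(G_k-G_{k-1})+G_{k-1}$. So (3.1) gives

$$\sum_{\ell,\mu,\nu}\frac{\mathcal S(A)}{\mathrm{OPT}}
\le1024\sum_{k=2}^n\Bigl(\frac{G_k-G_{k-1}}{G_k}+\frac1k\Bigr)
\le1024\Bigl(\ln\frac{G_n}{G_1}+\ln n\Bigr).$$

This is $O(B)$, since $n\le(B+1)2^{4B}$ and $G_n/G_1\le n2^{3B+1}$.

The same bound holds in expectation for a random ranking. Under at least one of the $(s-1)B^2$ calibrations, its approximation ratio is therefore $\Omega((s-1)B)=\Omega(L\min\{r,L\})$. □

## D OMITTED PROOFS FROM SECTION 6

**Proof of Theorem 5.** Let $\mathcal H^*=\max_A\mathcal H(A)$ and $\Phi=\max_{Y\subseteq U}p(Y)\mathcal D(Y)$.

*Upper bound.* Place a set $Y$ attaining $\Phi$ first, in uniformly random order. For $k\le|Y|$, the expected value of $\operatorname{len}(A_k)$ is $(k-1)\mathcal D(Y)/\binom{|Y|}2$, and $p(A_k)\ge p(Y)$. Summing over $k$ gives $\mathcal H^*\ge\Phi$.

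Now fix any ranking $A$. Let $q_k$ be the quitting probability of its $k$-th item, and put $q_{n+1}=1$ and $\theta_k=\prod_{i\le k}(1-q_i/3)$. Sample $Y\subseteq A_k$ by keeping each item independently with probability $2/3$. Then

$$\tfrac49\mathcal D(A_k)=\mathbb E[\mathcal D(Y)]\le\Phi\,\mathbb E\Bigl[\frac1{p(Y)}\Bigr]=\Phi\prod_{i\in A_k}\Bigl(\frac13+\frac2{3p_i}\Bigr)=\frac{\Phi\,\theta_k}{p(A_k)}.$$

Since $q_{k+1}\theta_k=3(\theta_k-\theta_{k+1})$,

$$\mathcal S(A)=\sum_{k=0}^nq_{k+1}\,p(A_k)\mathcal D(A_k)\le\tfrac{27}4\Phi\sum_{k=0}^n(\theta_k-\theta_{k+1})\le\tfrac{27}4\mathcal H^*.$$

Thus $\mathrm{OPT}\le\frac{27}4\mathcal H^*$. Routing each edge of a prefix through its last item gives $\operatorname{len}(A_k)\le2(\mathcal D(A_k)-\mathcal D(A_{k-1}))$. Hence $\mathcal H(A)\le2\mathcal S(A)$, as in [1, Lemma 3]. If $\mathcal H^*\le\alpha\mathcal H(A)$, it follows that $\mathrm{OPT}\le\frac{27}2\alpha\,\mathcal S(A)$.

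*Lower bound.* For an integer $M\to\infty$, take a star metric with:

- $M^3$ *near* items, of radius $M^{-3}$ and probability $1-M^{-4}$;
- $M^2$ *far* items, of radius $1/M$ and probability $e^{-1/M}$;
- one *stopper*, of radius $M^{-3}$ and probability $M^{-9}$.

Rank all near items first and the far items next. The near–near pairs and the near–far pairs each contribute $(1-o(1))M^3$. Hence $\mathrm{OPT}\ge(2-o(1))M^3$.

In any ranking, $\operatorname{len}(A_k)\le2\rho(A_k)$. A prefix with $uM$ far items thus contributes at most $2e^{-u}(u+2)\le4$ to $\mathcal H$. So the prefixes that end in a far item or in the stopper contribute $O(M^2)$ in total.

The prefix that ends in the $i$-th near item contributes at most $2e^{-u_i}(u_i+(i+1)M^{-3})$, where $u_iM$ is its number of far items. Since $e^{-u_i}$ is nonincreasing in $i$, Chebyshev's sum inequality bounds the total by replacing $(i+1)M^{-3}$ with its mean, $\frac12+o(1)$. Since $e^{-u}(u+\frac12)\le e^{-1/2}$, we obtain $\mathcal H^*\le(2e^{-1/2}+o(1))M^3$.

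Finally, let $A$ begin with one near item, one far item, $M$ further near items, and the stopper. Then $\mathcal H(A)\ge2-o(1)$. Since $\mathcal D(U)=O(M^4)$,

$$\mathcal S(A)\le\mathcal D(A_{M+2})+M^{-9}\mathcal D(U)=1+o(1).$$

This ranking is an $\alpha$-approximation for MaxOHP with $\alpha=\mathcal H^*/\mathcal H(A)$, a value that grows with $M$. Its ratio for MaxSSD is

$$\frac{\mathrm{OPT}}{\mathcal S(A)}=\frac{\mathrm{OPT}}{\mathcal H^*}\cdot\frac{\mathcal H(A)}{\mathcal S(A)}\cdot\alpha\ge\bigl(2\sqrt e-o(1)\bigr)\alpha.\qquad\square$$
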